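\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\PU}{P^{\mathrm{U}}}
\newcommand{\D}[2]{D(#1\|#2)}
\newcommand{\nn}{\nonumber}

\title{A Phase Transition from Square-Root to Linear Key Length in Interactive Covert Secret Key Generation over Multiple Access Channels}
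\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider covert secret key generation over a discrete memoryless multiple access channel when the users and the receiver may talk in public between channel uses. We assume that the outputs of the receiver and the warden are conditionally independent with full support, that each user alone can affect the receiver's output, and that no key is shared in advance. We show that the square-root law can fail on channels where it holds for all protocols without feedback: the users spend key to coordinate their inputs and earn back more than they spend. For almost every warden channel and every receiver channel, the key length that all users can attain in $n$ channel uses at a fixed covertness level is either $\Theta(\sqrt n)$ or $\Theta(n)$. Suppose that the warden's innocent output distribution lies in the relative interior of the convex hull of his other output distributions, while independent inputs cannot imitate it, exactly or to first order. Then both orders occur. Weak receivers obey the square-root law, strong receivers allow a positive key rate, and the transition between the two orders is sharp. We give a linear programming condition for a positive rate and prove that it is the exact threshold for a class of wardens. The same scheme can exceed, by an unbounded factor, the outer bound that Zhang, Zhou and Zhang (2025) obtained for a silent receiver.
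\end{abstract}

\section{Introduction}
In secret key generation \cite{Maurer,AC}, parties connected by a noisy channel and a public link try to agree on a random string about which an eavesdropper learns nothing. Csisz\'ar and Narayan \cite{CN} posed the problem for the multiple access channel (MAC). There the public messages of the receiver have two uses: they reconcile the keys, and they let the transmitters correlate their later inputs. Tyagi and Watanabe \cite{TW} showed that the second use can increase the key rate. General upper bounds were given by Gohari and Kramer \cite{GK}.

Covertness is the further requirement that a warden cannot tell whether the channel is in use. It typically limits $n$ channel uses to $O(\sqrt n)$ bits, which is known as the square-root law \cite{Bash,Bloch,WWZ}. Arumugam and Bloch \cite{AB} proved this law for the binary-input MAC, assuming that independent inputs cannot imitate the warden's innocent output distribution, exactly or to first order. Cooperating transmitters are not subject to the same limit. ZivariFard, Wang and Ashikhmin \cite{ZWA} showed that jointly distributed inputs can be covert at a positive rate when independent inputs cannot; see also \cite{ZW}. In those works, the messages or keys that make cooperation possible are supplied by the model.

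Covert secret key (CSK) generation, introduced by Tahmasbi and Bloch \cite{TB17,TB20}, asks how such shared secrets can be created without alerting the warden. For a binary-input point-to-point channel with conditionally independent outputs, they found the exact constant in the square-root law. Zhang, Zhou and Zhang \cite{ZZZ} formulated the problem for a two-user binary-input MAC and derived inner and outer bounds on the square-root scale. Their receiver sends no public messages, so the keys never influence the channel inputs.

This leaves open whether the square-root law is a true limit on covert key generation over a MAC. Once the receiver may speak, keys generated early in a protocol can be used for cooperation later. Cooperation makes the users harder to detect, so they can transmit more often and obtain more key. On the other hand, the cooperation must itself be hidden, and this consumes key. We study when the cycle sustains itself and what happens when it does.

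\subsection{Main Contributions}
We allow any number of users, arbitrary finite alphabets and unrestricted interaction. We keep the reliability, secrecy and covertness constraints of \cite{ZZZ}. Throughout, the two outputs are conditionally independent with full support, and each user alone can affect the receiver's output. Performance is measured by the length of the shortest key.
\begin{itemize}
\item \emph{There are only two scaling laws.} For almost every warden channel, every receiver channel and every fixed covertness level, the optimal key length is $\Theta(\sqrt n)$ or $\Theta(n)$ (Corollary \ref{cor:generic}).
\item \emph{The receiver's channel can decide which law holds.} Suppose that the warden satisfies the assumptions of \cite{AB}, and that his innocent distribution lies in the relative interior of the convex hull of his other output distributions. Protocols without feedback then obey the square-root law for every receiver. With feedback, the law survives for weak receivers and fails beyond a sharp threshold (Theorem \ref{thm:main} and Corollary \ref{cor:threshold}).
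\item \emph{The threshold can be explicit.} A linear program gives a sufficient condition for a positive rate (Theorem \ref{thm:inner}). For the wardens that we call separated, the square-root law holds whenever this condition fails (Theorem \ref{thm:exact}).
\end{itemize}

Our explicit scheme extracts key from the receiver's outputs as in \cite{TB17}. It uses channel resolvability to reduce the key spent on coordination, an idea used for covert key expansion in \cite{TB19}. Intermediate scaling laws are excluded by an amplification argument: any single protocol whose key exceeds a fixed multiple of the square-root scale can be converted into protocols with linear key length. One step of this argument bounds the divergence of a randomly permuted sample, in the spirit of Han and Niles-Weed \cite{HNW}. The converse proofs use dependence balance \cite{HW} with an auxiliary receiver \cite{GK}. To reach the square-root scale, we construct an auxiliary receiver that detects coordination while learning little per transmitted symbol. Its role resembles that of wringing \cite{Ahlswede}.

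\subsection{Organization of the Paper}
Section \ref{sec:model} defines the model, and Section \ref{sec:results} states the results with three examples. Sections \ref{sec:ach} and \ref{sec:con} contain the achievability and converse proofs. Section \ref{sec:end} lists what remains open. The supporting lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:model}
\subsection*{Notation}
All alphabets are finite and all logarithms are natural. We write $[m]:=\{1,\ldots,m\}$, and boldface letters denote sequences. The symbols $\D{P}{Q}$, $V(P,Q)$ and $\chi^2(P\|Q)$ denote relative entropy, total variation (TV) distance and chi-squared divergence. We often use $\D{P}{Q}\le\chi^2(P\|Q)$. A uniform distribution is written $\PU$, the binary entropy function is $H_b$, and $1\{\cdot\}$ is an indicator. For a tuple $x$, we write $x_\calG$ for its coordinates in $\calG$ and $x_{-i}$ for all its coordinates except the $i$th.

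\subsection{Covert Secret Key Generation}
There are $m\ge2$ users, a receiver Charlie and a warden Willie. The input alphabet $\calX_i$ of user $i$ contains an innocent symbol $0$. Let $\calX:=\prod_i\calX_i$, write $0$ also for the all-innocent tuple, and call the elements of $\calX^*:=\calX\setminus\{0\}$ \emph{pulses}. A pulse is \emph{solo} if it has exactly one nonzero coordinate and \emph{joint} otherwise. Let $\calS_i$ and $\calJ_i$ be the sets of solo and joint pulses with $x_i\ne0$.

The channel is memoryless. On input $x$, Charlie observes $Y\sim P_x$ on $\calY$ and Willie observes $Z\sim Q_x$ on $\calZ$. As in \cite{ZZZ}, these outputs are conditionally independent given $x$. We call $(P_x)$ the \emph{receiver} and $(Q_x)$ the \emph{warden}. Define
\begin{align}
d_i:=\max_{x\in\calS_i}\D{P_x}{P_0},\quad d_Y:=\max_{x\in\calX}\D{P_x}{P_0},\quad d_Z:=\max_{x\in\calX}\D{Q_x}{Q_0}.
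\end{align}
\emph{All results assume that every $P_x$ and $Q_x$ has full support and that $d_i>0$ for every $i\in[m]$.}

\begin{definition}\label{def:protocol}
In a protocol $\calC$ with $n$ channel uses, Charlie and the users start with independent finite-valued local randomness $A_0,A_1,\ldots,A_m$ and proceed as follows.
\begin{itemize}
\item Before each channel use, and after the last one, they broadcast finitely many public messages in turn. The speaker and the alphabet of each message are fixed in advance. A message is a function of the speaker's randomness, the earlier messages and, for Charlie, his outputs so far. The whole transcript is $\bF\in\calF$, where $\calF$ is the product of the message alphabets.
\item At time $t\in[n]$, user $i$ sends a symbol $X_{i,t}$ that is a function of $A_i$ and the earlier messages. We write $X_t:=(X_{1,t},\ldots,X_{m,t})$.
\item At the end, user $i$ computes $K_i\in[M_i]$ from $(A_i,\bF)$, and Charlie computes estimates $\hat K_i\in[M_i]$, $i\in[m]$, from $(A_0,\bY,\bF)$.
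\end{itemize}
The protocol is \emph{open-loop} if Charlie sends nothing until after the last channel use.
\end{definition}
The protocols of \cite{ZZZ} are those in which Charlie never speaks. In particular, they are open-loop.

\subsection{Performance Metric}
Let $K:=(K_1,\ldots,K_m)$ and $k:=\min_i\log M_i$. We call $\calC$ an $(n,k,\varepsilon,\delta,\tau)$ protocol if
\begin{align}
P_{\mathrm e}(\calC)&:=\Pr\{\hat K_i\ne K_i\text{ for some }i\}\le\varepsilon,\\
S(\calC)&:=\D{P_{K\bF\bZ}}{\PU_K\times\PU_\bF\times P_\bZ}\le\delta,\label{eq:secrecy}\\
L(\calC)&:=\D{P_\bZ}{Q_0^n}\le\tau.\label{eq:covert}
\end{align}
These are the constraints of \cite{ZZZ}. The transcript must look like uniform dummy traffic that is unrelated to Willie's observations. The keys must be secret from Willie, but need not be secret from the other users.

\begin{definition}\label{def:phases}
The channel is in the \emph{square-root phase} if there is a constant $B$ such that every $(n,k,\varepsilon,\delta,\tau)$ protocol satisfies
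\begin{align}
(1-\varepsilon)k\le B\big(\sqrt{n\tau}+\tau+\delta+1\big).\label{eq:sqrt}
\end{align}
It is in the \emph{linear phase} if there is $c>0$ such that, for every $\tau\in(0,1]$ and all large $n$, there are $(n,k_n,\varepsilon_n,\delta_n,\tau)$ protocols with $k_n\ge cn\sqrt\tau$ and $\varepsilon_n,\delta_n\to0$. It has a \emph{positive CSK rate} if there are $(n,k_n,\varepsilon_n,\delta_n,\tau_n)$ protocols with $\liminf k_n/n>0$ and $\varepsilon_n,\delta_n,\tau_n\to0$.
\end{definition}
A positive CSK rate implies the linear phase. For fixed $\tau$ and vanishing $\varepsilon$ and $\delta$, a key length of order $\sqrt n$ is always achievable (Lemma \ref{lem:seed}), and the key length is always $O(n)$ (see \eqref{eq:keyweight}). The two phases therefore correspond to optimal key lengths $\Theta(\sqrt n)$ and $\Theta(n)$.

For comparison with \cite{ZZZ}, call $(R_1,\ldots,R_m)$ achievable if some sequence of protocols has $\varepsilon_n,\delta_n,\tau_n\to0$ and, for each $i$, $\log M_i=\omega(\log n)$ and $\liminf\log M_i/\sqrt{n\tau_n}\ge R_i$. Let $C_{\mathrm{csk}}$ be the closure of the set of achievable tuples.

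\section{Results and Discussions}\label{sec:results}
\subsection{Phase Transition}
For a distribution $p$ on $\calX$, let $Q_p:=\sum_xp(x)Q_x$. For a vector of pulse intensities $\rho\in[0,\infty)^{\calX^*}$, let
\begin{align}
\zeta_\rho:=\sum_{x\in\calX^*}\rho_x(Q_x-Q_0),\qquad \chi(\rho):=\sum_z\frac{\zeta_\rho(z)^2}{Q_0(z)}.
\end{align}
We call $\rho$ \emph{balanced} if $\zeta_\rho=0$.

\begin{definition}
The warden is \emph{surrounded} if some balanced vector has only positive entries. Equivalently, $Q_0$ lies in the relative interior of the convex hull of $\{Q_x:x\in\calX^*\}$. The warden is \emph{regular} if
\begin{enumerate}[(R1)]
\item the only product distribution $p$ with $Q_p=Q_0$ is the point mass at $0$, and
\item $Q_0$ is not in the convex hull of $\{Q_x:x\text{ is a solo pulse}\}$.
\end{enumerate}
\end{definition}
For binary inputs, (R1) and (R2) are the assumptions made in \cite[Section III]{AB}.

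\begin{theorem}\label{thm:main}
In the following claims, the constants $B_Z$, $\overline d$ and $\underline d$ depend only on the warden.
\begin{enumerate}[i)]
\item If the warden is surrounded, there is $B_Z<\infty$ such that, for every receiver, either the channel is in the linear phase or every $(n,k,\varepsilon,\delta,\tau)$ protocol satisfies
\begin{align}
(1-\varepsilon)k\le B_Z\sqrt{n\tau}+\tau+2\delta+1.\label{eq:gap}
\end{align}
\item If the warden is surrounded, there is $\overline d<\infty$ such that the channel has a positive CSK rate whenever $\min_id_i>\overline d$.
\item If the warden is regular, there is $\underline d>0$ such that the channel is in the square-root phase whenever $d_Y\le\underline d$. Moreover, for every receiver, all open-loop protocols satisfy \eqref{eq:sqrt} for some $B$.
\end{enumerate}
\end{theorem}
Claims i) and ii) are proved in Section \ref{sec:ach}, and Claim iii) in Section \ref{sec:con}.

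\begin{corollary}\label{cor:threshold}
Let the warden be regular and surrounded. Let $(P^{(s)}_x)$, $s\in(0,1)$, be a continuous family of receivers in which each member is a degraded version of all later ones. Suppose that $d_Y\to0$ as $s\to0$ and $\min_id_i\to\infty$ as $s\to1$. Then there is $s^*\in(0,1)$ such that the channel is in the square-root phase for $s\le s^*$ and in the linear phase for $s>s^*$.
\end{corollary}
\begin{proof}
Let $\mathcal I$ be the set of $s$ in the linear phase. It is closed upwards, since Charlie can degrade his output. It contains all $s$ near $1$ by Claim ii), and no $s$ near $0$ by Claim iii). By Claim i), $s\in\mathcal I$ if and only if some protocol violates \eqref{eq:gap}. For a fixed protocol, $P_{\mathrm e}$, $S$ and $L$ are continuous in $s$. Hence $\mathcal I$ is open, and $\mathcal I=(s^*,1)$.
\end{proof}
For instance, Charlie may observe the input tuple with probability $s$ and a uniformly random tuple otherwise.

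Three comments are in order. Firstly, the transition is discontinuous. Since $B_Z$ does not depend on the receiver, every point of $C_{\mathrm{csk}}$ has $\min_iR_i\le B_Z$ for all $s\le s^*$. The constant in the square-root law thus stays bounded up to and including the threshold.

Secondly, \eqref{eq:gap} holds at every blocklength and for all values of $\varepsilon$, $\delta$ and $\tau$. One short protocol that violates it proves that the channel is in the linear phase, even if that protocol is neither very reliable nor very covert.

Finally, the phenomenon needs neither large alphabets nor exact coincidences among the channel parameters.

\begin{example}
Consider three users with binary inputs, and let $|x|$ be the number of nonzero coordinates of $x$. Let $Q_0$ be uniform on $\calZ=\{1,2,3\}$. For a pulse $x$, let $Q_x(z)=(1-\theta)/3+\theta\,1\{z=|x|\}$, where $\theta\in(0,1)$. A vector is balanced if and only if it gives equal total weight to $|x|=1$, $|x|=2$ and $|x|=3$. Thus the warden is surrounded and (R2) holds.

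Suppose that a product distribution with $\Pr\{X_i=1\}=p_i$ induces $Q_0$. Then $\prod_i(1-p_i+p_iy)=c_0+c(y+y^2+y^3)$ for some $c\ge0$. If $c>0$, this cubic has three real roots, counted with multiplicity, although its derivative $c(1+2y+3y^2)$ has none. Hence $c=0$, (R1) holds, and Corollary \ref{cor:threshold} applies.

All nearby wardens are also surrounded and regular. Indeed, $Q_0$ is interior to a full-dimensional triangle, and (R2) is an open condition. Condition (R1) persists near the point mass at $0$ by (R2), since joint pulses have second-order probability there, and elsewhere by compactness.
\end{example}

\subsection{A Single-Letter Criterion}
Define the \emph{net gain} of user $i$ by
\begin{align}
g_i(\rho):=\sum_{x\in\calS_i}\rho_x\D{P_x}{P_0}-\sum_{x\in\calJ_i}\rho_x\D{Q_x}{Q_0}.
\end{align}
A solo pulse earns its sender $\D{P_x}{P_0}$ nats of key. A joint pulse costs each participant $\D{Q_x}{Q_0}$ nats, and its purpose is to cancel the effect of the solo pulses on Willie's output.

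\begin{theorem}\label{thm:inner}
Suppose that $g_i(\rho)>0$ for all $i\in[m]$. If $\rho$ is balanced, the channel has a positive CSK rate. Otherwise, $C_{\mathrm{csk}}$ contains the tuple $R_i=\sqrt{2/\chi(\rho)}\,g_i(\rho)$, $i\in[m]$.
\end{theorem}

Let $\calN$ be the set of pulses that have positive weight in some balanced vector. We call the warden \emph{separated} if no two distinct pulses in $\calN$ have the same nonzero symbol in the same coordinate.

\begin{theorem}\label{thm:exact}
Let the warden be separated. If some balanced $\rho$ has $g_i(\rho)>0$ for all $i\in[m]$, the channel has a positive CSK rate. Otherwise, the channel is in the square-root phase.
\end{theorem}
Theorems \ref{thm:inner} and \ref{thm:exact} are proved in Sections \ref{sec:scheme} and \ref{sec:separated}, respectively.

\begin{corollary}\label{cor:generic}
Suppose that $Q_0$ is not on the relative boundary of the convex hull of $\{Q_x:x\in\calX^*\}$. For fixed alphabets, this holds for Lebesgue-almost every warden. Then, for every receiver, the channel is in the square-root phase or in the linear phase.
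\end{corollary}
\begin{proof}
If $Q_0$ is outside the hull, the only balanced vector is zero, and Theorem \ref{thm:exact} gives the square-root phase. If $Q_0$ is in the relative interior, Claim i) of Theorem \ref{thm:main} applies. The relative boundary of a polytope is a null set.
\end{proof}

\begin{example}
Consider two users with inputs in $\{0,1,2\}$. Let
\begin{align}
Q_0=\tfrac15(2,2,1),\quad Q_{10}=Q_{01}=\tfrac15(3,1,1),\quad Q_{22}=\tfrac15(1,3,1),\label{eq:example}
\end{align}
and let $Q_x=\frac15(1,1,3)$ for the other five pulses. A vector is balanced if and only if $\rho_{22}=\rho_{10}+\rho_{01}$ and its other entries vanish. Thus $\calN=\{10,01,22\}$ and the warden is separated. It is also regular, because every nonzero balanced vector uses the pulse $22$, and the only product set in $\calN\cup\{0\}$ that contains $22$ is $\{22\}$. Since $\D{Q_{22}}{Q_0}=\frac15\log\frac{27}{16}$, Theorem \ref{thm:exact} shows that the CSK rate is positive if
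\begin{align}
\frac1{\D{P_{10}}{P_0}}+\frac1{\D{P_{01}}{P_0}}<\frac5{\log(27/16)},
\end{align}
and that the square-root law holds otherwise.
\end{example}

\begin{example}
Consider two users with binary inputs, as in \cite{ZZZ}. Take $Q_0,Q_{10},Q_{01}$ from \eqref{eq:example}, and let $Q_{11}=(\frac15,\frac35-\theta,\frac15+\theta)$ with $\theta\in(0,\frac15)$. Then $Q_0$ is not a linear combination of the other distributions, and the channel is in the square-root phase. For $(\rho_{10},\rho_{01},\rho_{11})=(1,1,2)$ we have $\chi(\rho)=30\theta^2$. Fix a receiver with $d_1,d_2>\frac25\log\frac{27}{16}$. For small $\theta$, Theorem \ref{thm:inner} gives
\begin{align}
R_i=\frac{d_i-2\D{Q_{11}}{Q_0}}{\sqrt{15}\,\theta},\quad i\in[2],
\end{align}
and both rates tend to infinity as $\theta\to0$. The outer bound for a silent receiver in \cite[Theorem 1]{ZZZ} is finite and does not depend on $\theta$.
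\end{example}

\section{Achievability Proofs}\label{sec:ach}
Both constructions first generate a short seed key and then run a sequence of rounds, each of which returns more key than it consumes. All keys and public messages that we construct are bit strings. Their lengths are stated in nats, and the $O(1)$ effect of rounding is absorbed in the slack of the estimates.

\subsection{Rounds and Coding Lemmas}
A \emph{round} is a protocol in which the parties may also start with ideal keys, that is, independent uniform strings, each known to a prescribed set of parties. These keys are consumed, and new keys are produced. A key is \emph{pairwise} if it is shared by Charlie and one user, and a \emph{group} key if it is shared by all legitimate parties.

A round has \emph{defect} $\eta$ and \emph{profile} $\bar Q$ if the joint law of all copies of the new keys, the transcript and $\bZ$ is within TV distance $\eta$ of the following ideal law. All copies of each key agree, the keys and the transcript are uniform, $\bZ\sim\bar Q$, and these variables are mutually independent.

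For example, $m$ pairwise keys of equal length, one for each user, yield a group key of that length with defect zero. Charlie announces the bitwise sum of the first key with each of the others, and everyone keeps the first key.

\begin{lemma}[Composition]\label{lem:compose}
Suppose that rounds are run in sequence, and each consumes only unused key produced by earlier rounds. Then the resulting protocol, whose output is the remaining key, has as profile the product $\bar Q$ of the profiles, and has defect at most the sum $\eta$ of the defects. If it has $n$ channel uses, its output is one key for each user, its keys and transcript have total length $O(n)$, and $\eta\le1/2$, then $P_{\mathrm e}$, $S$ and $|L-\D{\bar Q}{Q_0^n}|$ are all $O(n\eta+H_b(\eta))$.
\end{lemma}
In our applications $\eta=\exp(-\Omega(n^{1/10}))$, so these errors vanish faster than any power of $n$. The next two lemmas are standard forms of random binning \cite{YAG} and channel resolvability \cite{Hayashi}.

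\begin{lemma}[Key extraction]\label{lem:bin}
Let $(T,T',E)$ be random variables, let $G,M$ be positive integers, and let $\gamma>0$. There are functions $F\in[G]$ and $K\in[M]$ of $T$, and a function $\hat K$ of $(T',F)$, such that
\begin{align}
&\Pr\{\hat K\ne K\}+V(P_{KFE},\PU_K\times\PU_F\times P_E)\nn\\
&\le\Pr\{-\log P(T|T')>\log G-\gamma\}+\Pr\{-\log P(T|E)<\log(GM)+\gamma\}+2e^{-\gamma/2}.\label{eq:bin}
\end{align}
In particular, fix $(T,T',E)$ and $\mu>0$. From $N$ independent copies, one message of length $O(N)$ yields a key of length at least $N(H(T|E)-H(T|T')-\mu)$ for which the left side of \eqref{eq:bin} is $e^{-\Omega(N)}$.
\end{lemma}

\begin{lemma}[Resolvability]\label{lem:res}
Let $(U,Z)$ be random variables, let $Q$ be a distribution with full support on the alphabet of $Z$, let $M$ be a positive integer, and let $\gamma>0$. There are $u_1,\ldots,u_M$ in the support of $U$ such that
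\begin{align}
V\Big(\frac1M\sum_{j=1}^MP_{Z|U=u_j},P_Z\Big)\le\Pr\Big\{\log\frac{P(Z|U)}{Q(Z)}>\log M-\gamma\Big\}+e^{-\gamma/2}.
\end{align}
\end{lemma}

The seed comes from a simple version of the scheme in \cite{TB17}.

\begin{lemma}[Seed]\label{lem:seed}
There are constants $c,C>0$ such that, whenever $\alpha\le c$ and $N\alpha\ge C$, some round with $mN$ channel uses and no initial keys gives every user a pairwise key of length at least $cN\alpha$. Its transcript has length at most $CN$, its defect is at most $Ce^{-cN\alpha}$, and its profile satisfies $\D{\bar Q}{Q_0^{mN}}\le CN\alpha^2$.
\end{lemma}
Taking $N=\lfloor n/m\rfloor$ and $\alpha$ a small multiple of $\sqrt{\tau/n}$ shows that $k=\Omega(\sqrt n)$ is achievable for each fixed $\tau$. By the \emph{seed round} we mean the choice $N=\lceil n^{4/5}\rceil$ and $\alpha=\Theta(n^{-7/10})$. It takes $o(n)$ channel uses, has divergence $O(n^{-3/5})$, and produces keys whose length is any prescribed multiple of $n^{1/10}$.

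\subsection{Key Generation Scheme: Proof of Theorem \ref{thm:inner}}\label{sec:scheme}
Fix a small $\alpha>0$ that does not depend on $n$. We construct a round with $N$ channel uses and a parameter $\nu\in(0,1/|\calX^*|]$, where $b:=N\nu$ is large. In this subsection, the constants in $O(\cdot)$ depend only on the channel and $\rho$, while those in $e^{-\Omega(b)}$ may also depend on $\alpha$. Put $\bar Q_0:=Q_0$ and, for each pulse $x$,
\begin{align}
\bar Q_x:=Q_0+\alpha\rho_x(Q_x-Q_0).
\end{align}
A secret schedule gives each time slot a label in $\calX$. In a slot with label $x\ne0$, the input imitates a variable that equals $x$ with probability $\alpha\rho_x$ and $0$ otherwise. In a slot with label $0$, the input is $0$.

\emph{Schedule.} Let $U_1,\ldots,U_N$ be independent labels, each equal to any given pulse with probability $\nu$ and to $0$ with the remaining probability. Passing them through the channel $u\mapsto\bar Q_u$ gives the law $\tilde Q^N$, where $\tilde Q:=Q_0+\nu\alpha\zeta_\rho$. The sum $\sum_t\log(\bar Q_{U_t}(Z_t)/Q_0(Z_t))$ has independent bounded terms, variance $O(b)$, and mean $b\sum_x\D{\bar Q_x}{Q_0}=O(b\alpha^2)$. By Bernstein's inequality, it exceeds its mean by $b\alpha^2$ with probability $e^{-\Omega(b)}$.

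Likewise, with probability $1-e^{-\Omega(b)}$, every pulse occurs as a label between $b_-:=\lfloor(1-\alpha)b\rfloor$ and $b_+:=\lceil(1+\alpha)b\rceil$ times. Apply Lemma \ref{lem:res} to the label sequence conditioned on this event, with $Q=Q_0^N$ and $\gamma=b\alpha^2$. We obtain a codebook of schedules, of log-size $O(b\alpha^2)$, that all satisfy these count bounds. The average of $\prod_t\bar Q_{u_t}$ over the codebook is within $e^{-\Omega(b)}$ of $\tilde Q^N$.

\emph{Joint pulses.} For each joint pulse $x$, apply Lemma \ref{lem:res} to $b_+$ independent inputs that equal $x$ with probability $\alpha\rho_x$ and $0$ otherwise, with $Q=Q_0^{b_+}$ and $\gamma=b\alpha^2$. The log-likelihood ratio has mean $b_+\alpha\rho_x\D{Q_x}{Q_0}$. Hence there is a codebook in $\{0,x\}^{b_+}$ of log-size
\begin{align}
b\alpha\rho_x\D{Q_x}{Q_0}+O(b\alpha^2)\label{eq:cost}
\end{align}
whose output law is within $e^{-\Omega(b)}$ of $\bar Q_x^{b_+}$. The same approximation holds for every prefix.

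Charlie draws an independent uniform index for each codebook. He sends the schedule index to every user, and the index for a joint pulse $x$ to every user $i$ with $x_i\ne0$. Each transmission is encrypted with a one-time pad taken from the recipient's pairwise key. In the slots with label $x$, these users send the initial symbols of the selected codeword, and the other users send $0$.

\emph{Solo pulses.} For $x\in\calS_i$, in each slot with label $x$, user $i$ sends $x_i$ with probability $\alpha\rho_x$ using fresh local randomness. The other users send $0$. In such a slot, $P_{YZ}=P_0\times Q_0+O(\alpha)$, and therefore
\begin{align}
H(Y|Z)-H(Y|X)&=\alpha\rho_x\D{P_x}{P_0}-\D{P_Y}{P_0}-I(Y;Z)\nn\\
&\ge\alpha\rho_x\D{P_x}{P_0}-\D{P_{YZ}}{P_0\times Q_0}\nn\\
&=\alpha\rho_x\D{P_x}{P_0}-O(\alpha^2).\label{eq:income}
\end{align}
At the end of the round, Charlie and user $i$ apply Lemma \ref{lem:bin} to the first $b_-$ of these slots, with $(T,T',E)=(Y,X,Z)$ and $\mu=\alpha^2$.

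\emph{Analysis of a round.} The encrypted indices are uniform and independent of the indices and of everything that happens afterwards. Given the schedule $u$, the groups of slots with different labels are independent. So, given $u$, the new keys, the transcript and $\bZ$ are within $e^{-\Omega(b)}$ of the ideal law with $\bZ\sim\prod_t\bar Q_{u_t}$. Averaging over $u$ shows that the round has profile $\tilde Q^N$ and defect $e^{-\Omega(b)}$. Its transcript and the keys it consumes have length $O(b)$. By \eqref{eq:cost} and \eqref{eq:income}, the key of user $i$ grows by at least $b\alpha(g_i(\rho)-O(\alpha))$, which is positive for small $\alpha$.

\emph{The protocol.} Take $\nu=1/|\calX^*|$ if $\rho$ is balanced and $\nu=n^{-3/5}$ otherwise. Let $N=\lceil n^{1/10}/\nu\rceil$. The seed round pays for the first round, and each round pays for the next. We run $(1-o(1))n/N$ rounds and leave any remaining slots idle. By Lemma \ref{lem:compose}, $P_{\mathrm e}$ and $S$ vanish, and
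\begin{align}
\log M_i&\ge(1-o(1))\,n\nu\alpha\,(g_i(\rho)-O(\alpha)),\\
L&=(1-o(1))\,n\D{\tilde Q}{Q_0}+O(n^{-3/5}).
\end{align}
If $\rho$ is balanced, then $\tilde Q=Q_0$, so $L\to0$ and the CSK rate is positive. Otherwise, $L=(\frac12+o(1))n\nu^2\alpha^2\chi(\rho)=\Theta(n^{-1/5})$, and
\begin{align}
\liminf_{n\to\infty}\frac{\log M_i}{\sqrt{nL}}\ge\sqrt{\frac2{\chi(\rho)}}\,\big(g_i(\rho)-O(\alpha)\big).
\end{align}
Letting $\alpha\to0$ proves Theorem \ref{thm:inner}.

Claim ii) of Theorem \ref{thm:main} follows. If $\rho^\circ$ is balanced with positive entries, then $g_i(\rho^\circ)\ge d_i\min_x\rho^\circ_x-d_Z\|\rho^\circ\|_1$, so we may take $\overline d=d_Z\|\rho^\circ\|_1/\min_x\rho_x^\circ$.

\subsection{Amplification: Proof of Claim i) of Theorem \ref{thm:main}}
Since the warden is surrounded, there is $\Gamma>0$ such that every $v$ in the linear span of $\{Q_x-Q_0\}$ can be written as
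\begin{align}
v=\zeta_\rho\quad\text{with }\rho\ge0\text{ and }\|\rho\|_1\le\Gamma\|v\|_1.\label{eq:Gamma}
\end{align}
To see this, choose real coefficients that depend linearly on $v$, and add the smallest nonnegative multiple of $\rho^\circ$ that makes them nonnegative. Set $B_Z:=\sqrt2\,\Gamma d_Z$.

Suppose that an $(\ell,k,\varepsilon,\delta,\tau)$ protocol $\calC$ violates \eqref{eq:gap}, so that
\begin{align}
(1-\varepsilon)k>B_Z\sqrt{\ell\tau}+\tau+2\delta+1.\label{eq:violate}
\end{align}
We fix $\calC$ and show that the channel is in the linear phase. Simple repetition does not suffice, because the divergences of the copies add up. Instead, we cancel the average effect of each copy on Willie and hide the remaining correlations by secret permutations. The following lemma controls the second step.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Let $P$ be the law of an array over $\calZ$ with $\ell$ rows and $r+1$ columns, in which every entry has marginal $Q_0$. Place $N$ independent copies of the array side by side. Pad each row to length $N'$ with independent $Q_0$ symbols, and permute the entries of each row by an independent uniform permutation. There is $C\ge r+1$, depending only on $P$, such that for $N'\ge CN$ the resulting law $\bar Q$ satisfies
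\begin{align}
\D{\bar Q}{Q_0^{\ell N'}}\le C(N/N')^2.
\end{align}
\end{lemma}

\emph{Compensation.} Let $Z^\ell$ be Willie's observation in $\calC$, and let $v_s:=P_{Z_s}-Q_0$. Since $Q_0^\ell$ is a product, $\sum_s\D{P_{Z_s}}{Q_0}\le\tau$. The Pinsker and Cauchy--Schwarz inequalities give
\begin{align}
\sum_{s=1}^\ell\|v_s\|_1\le\sqrt{2\ell\tau}.\label{eq:bias}
\end{align}
By \eqref{eq:Gamma}, choose $\rho^s\ge0$ with $\zeta_{\rho^s}=-v_s$ and $\|\rho^s\|_1\le\Gamma\|v_s\|_1$. Let $r:=\lceil2\Gamma\rceil$. A \emph{compensating input} for step $s$ equals the pulse $x$ with probability $\rho^s_x/r$, and $0$ with the remaining probability. Its output law is $Q_0-v_s/r$.

\emph{A round.} The parties hold a group key. They run $N$ independent copies of $\calC$ in parallel, over $\ell$ consecutive frames of $N'$ slots each. Frame $s$ contains, for every copy, its $s$th channel use and $r$ compensating inputs. The other slots have input $0$, and the slots of the frame are arranged by a permutation. The messages of the copies are exchanged at the corresponding frame boundaries, under one-time pads taken from the group key. This costs $N\log|\calF|+O(1)$ nats, where $\calF$ is the transcript alphabet of $\calC$.

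Let the \emph{plan} $U$ consist of the $\ell$ permutations and all the compensating inputs. Suppose first that these are independent and that the permutations are uniform, and let $\bar Q$ be the law of Willie's observation. This law is unchanged if we first permute uniformly the $r+1$ outputs that belong to one copy in one frame. Each of them then has marginal
\begin{align}
\frac{(Q_0+v_s)+r(Q_0-v_s/r)}{r+1}=Q_0.
\end{align}
Hence Lemma \ref{lem:shuffle} applies to $\bar Q$.

Drawing the plan in this way would consume too much key, so we use a codebook. The variable $\log(P(\bZ|U)/Q_0^{\ell N'}(\bZ))$ is a sum of $N$ independent and identically distributed bounded terms, one for each copy. Their law does not depend on $N'$. By \eqref{eq:bias}, their mean is
\begin{align}
\D{P_{Z^\ell}}{Q_0^\ell}+\sum_{s,x}\rho_x^s\D{Q_x}{Q_0}\le\tau+B_Z\sqrt{\ell\tau}.
\end{align}
Let $\mu:=1/20$. Lemma \ref{lem:res} with $\gamma=N\mu/2$ gives a codebook of plans, of log-size $N(\tau+B_Z\sqrt{\ell\tau}+\mu)$, whose output law is within $e^{-\Omega(N)}$ of $\bar Q$, uniformly in $N'$. The parties select a plan from it with their group key. For large $N$, the round consumes at most $Na_{\mathrm{in}}$ nats, where
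\begin{align}
a_{\mathrm{in}}:=\log|\calF|+\tau+B_Z\sqrt{\ell\tau}+2\mu.
\end{align}

\emph{Key recovery.} For one copy, the chain rule in \eqref{eq:secrecy} and Fano's inequality give
\begin{align}
H(\bF|Z^\ell)&\ge\log|\calF|-\delta,\\
H(K_i|Z^\ell,\bF,K_1,\ldots,K_{i-1})-H(K_i|\hat K_i)&\ge(1-\varepsilon)k-\delta-\log2.
\end{align}
Apply Lemma \ref{lem:bin} to the $N$ copies with $T=T'=\bF$ and $E=Z^\ell$. Everyone knows the decrypted transcripts, so this gives a group key with no further message. Then, for each $i$, apply the lemma with $T=K_i$, $T'=\hat K_i$ and $E=(Z^\ell,\bF,K_1,\ldots,K_{i-1})$. Convert the $m$ resulting pairwise keys into a group key. The total length recovered is at least $Na_{\mathrm{out}}$, where
\begin{align}
a_{\mathrm{out}}:=\log|\calF|+(1-\varepsilon)k-2\delta-\log2-2\mu.
\end{align}
By \eqref{eq:violate}, $a_{\mathrm{out}}-a_{\mathrm{in}}>1-\log2-4\mu>0$.

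In each application of Lemma \ref{lem:bin}, the copies of $E$ determine the keys and messages of all earlier applications. By the triangle inequality, all these keys and messages are jointly within $e^{-\Omega(N)}$ of being uniform and independent of Willie's outputs in the $N$ copies. The copies are independent of the plan and of the other outputs. The one-time padded messages are uniform and independent of all these variables. The round therefore has profile $\bar Q$ and defect $e^{-\Omega(N)}$, and its transcript has length $O(N)$.

\emph{The protocol.} Fix $\theta\in(0,1)$ with $a_{\mathrm{in}}<\theta^2a_{\mathrm{out}}$. Given a target level $\tau'\in(0,1]$ and a constant $c>0$, put
\begin{align}
N_j:=\big\lceil\theta^{2j}cn\sqrt{\tau'}\big\rceil,\qquad N_j':=\Big\lfloor\frac{\theta^j(1-\theta)n}{2\ell}\Big\rfloor,\qquad 0\le j\le j^*,
\end{align}
where $j^*=O(\log n)$ is the largest $j$ with $\theta^{2j}cn\sqrt{\tau'}\ge n^{1/10}$. Run the seed round and convert its output into a group key. Then run the rounds with parameters $(N_j,N_j')$ for $j=j^*,\ldots,0$.

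Since $N_{j^*}=O(n^{1/10})$, the seed pays for the first round. For large $n$ we have $a_{\mathrm{out}}N_j\ge a_{\mathrm{in}}N_{j-1}$, so each round pays for the next. The rounds occupy at most $n/2$ slots, and
\begin{align}
\frac{N_j}{N_j'}\le\frac{4\ell c\sqrt{\tau'}}{1-\theta}\,\theta^j.
\end{align}
Choose $c$ small, independently of $\tau'$, so that Lemma \ref{lem:shuffle} applies to every round and $\sum_jC(N_j/N_j')^2\le\tau'/2$. Finally, cut the last group key into $m$ equal parts, one for each user. By Lemma \ref{lem:compose}, $P_{\mathrm e}$ and $S$ vanish and $L\le\tau'$ for large $n$. Each key has length at least $a_{\mathrm{out}}cn\sqrt{\tau'}/m-O(1)$. Thus the channel is in the linear phase.

\section{Converse Proofs}\label{sec:con}
Fix an $(n,k,\varepsilon,\delta,\tau)$ protocol. Let $\bar\rho_x:=\sum_t\Pr\{X_t=x\}$ for $x\in\calX^*$, and let $w:=\|\bar\rho\|_1$ be the expected number of pulses. Since $\zeta_{\bar\rho}=\sum_t(P_{Z_t}-Q_0)$, the argument for \eqref{eq:bias} gives
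\begin{align}
\|\zeta_{\bar\rho}\|_1\le\sqrt{2n\tau}.\label{eq:mean}
\end{align}
If a nonzero balanced vector exists, this does not bound $w$. We must also show that the users cannot afford the coordination that cancellation requires.

\subsection{Dependence Balance}
An \emph{auxiliary receiver} is a channel $(\Psi_x)$ whose output $J_t\sim\Psi_{X_t}$ is generated with fresh noise and shown to nobody. Let $W_t$ consist of $J_1,\ldots,J_{t-1}$ and the public messages sent before channel use $t$. Put $d_\Psi:=\max_x\D{\Psi_x}{\Psi_0}$. The next lemma is a variant of \cite[Lemma 1]{GK}, and it does not need the assumption $d_i>0$.

\begin{lemma}\label{lem:db}
Let $\bJ$ be the output of an auxiliary receiver, or let $\bJ=\bZ$. Let $\calG_0,\ldots,\calG_r$ partition $[m]$, where $\calG_0$ may be empty and $\calG_1=\{i\}$. For any map $\phi$ from $\prod_{j\in\calG_0}\calX_j$ to $\calX$,
\begin{align}
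I(K_i;\hat K_i|\bF,\bJ)\le\sum_{t=1}^n\Big[\bbE\,\D{P_{X_t}}{P_{\phi(X_{\calG_0,t})}}+I(X_t;J_t|W_t)-\sum_{j=0}^rI(X_{\calG_j,t};J_t|W_t)\Big].\label{eq:db}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:cond}
For an auxiliary receiver with $d_\Psi<\infty$,
\begin{align}
\sum_{t=1}^n\bbE\,\D{P_{Z_t|W_t}}{Q_0}\le\tau+\delta+d_\Psi w.
\end{align}
For $\bJ=\bZ$, the same bound holds without the last term.
\end{lemma}

If $\bJ$ is constant or $\bJ=\bZ$, then \eqref{eq:secrecy} and Fano's inequality give
\begin{align}
I(K_i;\hat K_i|\bF,\bJ)\ge(1-\varepsilon)\log M_i-\delta-\log2.\label{eq:fano}
\end{align}
In Lemma \ref{lem:db}, take $\calG_0=\emptyset$, singletons as the other blocks, and $\phi=0$. For constant $\bJ$, we obtain
\begin{align}
(1-\varepsilon)\log M_i\le d_Yw+\delta+\log2.\label{eq:keyweight}
\end{align}
For a general auxiliary receiver and an input $X\sim p$, define
\begin{align}
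\Delta_\Psi(p):=\sum_{i=1}^mI(X_i;J)-I(X;J).
\end{align}
Since the left side of \eqref{eq:db} is nonnegative, the same choice of blocks gives
\begin{align}
\sum_{t=1}^n\bbE\,\Delta_\Psi(P_{X_t|W_t})\le d_Yw.\label{eq:budget}
\end{align}

\subsection{Weak Receivers: Proof of Claim iii) of Theorem \ref{thm:main}}
By (R2) and the separating hyperplane theorem, there is a function $f$ on $\calZ$ such that $\lambda(x):=\sum_zf(z)(Q_x(z)-Q_0(z))$ is at least $1$ on all solo pulses. The next lemma says that pulses must show up in one of three ways: in the mean of $f$, in the dependence between the users, or in the divergence at Willie.

\begin{lemma}\label{lem:aux}
If the warden is regular, there are constants $\beta_1,\beta_2>0$ and an auxiliary receiver with $\beta_2d_\Psi\le1/8$, all depending only on the warden, such that every distribution $p$ on $\calX$ satisfies
\begin{align}
\tfrac12p(\calX^*)\le\bbE_p[\lambda(X)]+\beta_1\Delta_\Psi(p)+\beta_2\D{Q_p}{Q_0}.\label{eq:aux}
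\end{align}
\end{lemma}

Apply \eqref{eq:aux} to $p=P_{X_t|W_t}$, for which $Q_p=P_{Z_t|W_t}$. Take expectations and sum over $t$. Bounding the three terms by \eqref{eq:mean}, \eqref{eq:budget} and Lemma \ref{lem:cond}, we get
\begin{align}
\frac w2\le\|f\|_\infty\sqrt{2n\tau}+\beta_1d_Yw+\beta_2(\tau+\delta)+\frac w8.
\end{align}
If $d_Y\le\underline d:=1/(8\beta_1)$, it follows that
\begin{align}
w\le4\|f\|_\infty\sqrt{2n\tau}+4\beta_2(\tau+\delta).\label{eq:weight}
\end{align}
Together with \eqref{eq:keyweight}, this proves \eqref{eq:sqrt}.

For an open-loop protocol, the law of $(X_t,W_t)$ does not depend on the receiver. We may therefore apply \eqref{eq:budget} with every $P_x$ replaced by $P_0$, which shows that its left side is at most zero. Then \eqref{eq:weight}, and hence \eqref{eq:sqrt}, holds for every receiver.

\subsection{Separated Wardens: Proof of Theorem \ref{thm:exact}}\label{sec:separated}
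The first assertion is part of Theorem \ref{thm:inner}. Assume that every balanced $\rho$ has $\min_ig_i(\rho)\le0$.

For $\calG\subseteq[m]$, a nonzero subtuple $x_\calG$ extends to at most one pulse in $\calN$, because the warden is separated. Let $\phi(x_\calG)$ be that pulse. Put $\phi(x_\calG):=0$ if there is no such pulse or if $x_\calG$ is zero. Apply Lemma \ref{lem:db} with $\bJ=\bZ$, $\calG_1=\{i\}$ and $\calG_0=[m]\setminus\{i\}$. Dropping the time index, we have
\begin{align}
&I(X;Z|W)-I(X_i;Z|W)-I(X_{-i};Z|W)\nn\\
&=I(X;Z|X_i,W)+I(X;Z|X_{-i},W)-I(X;Z|W)\nn\\
&\le\bbE\big[\D{Q_X}{Q_{\phi(X_i)}}+\D{Q_X}{Q_{\phi(X_{-i})}}-\D{Q_X}{Q_0}\big]+\bbE\,\D{P_{Z|W}}{Q_0}.
\end{align}
Here we used that a conditional mutual information is at most the expected divergence from any reference law determined by the conditioning, and that $I(X;Z|W)=\bbE\,\D{Q_X}{Q_0}-\bbE\,\D{P_{Z|W}}{Q_0}$. Define
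\begin{align}
h_i(x):=\D{P_x}{P_{\phi(x_{-i})}}+\D{Q_x}{Q_{\phi(x_i)}}+\D{Q_x}{Q_{\phi(x_{-i})}}-\D{Q_x}{Q_0},
\end{align}
which is finite and vanishes at $x=0$. Lemmas \ref{lem:db} and \ref{lem:cond} and \eqref{eq:fano} give
\begin{align}
(1-\varepsilon)\log M_i\le\sum_{x\in\calX^*}\bar\rho_xh_i(x)+\tau+2\delta+\log2.\label{eq:linearbound}
\end{align}
For $x\in\calN$ there are three cases.
\begin{itemize}
\item If $x\in\calS_i$, then $\phi(x_i)=x$ and $\phi(x_{-i})=0$, so $h_i(x)=\D{P_x}{P_0}$.
\item If $x\in\calJ_i$, then $\phi(x_i)=\phi(x_{-i})=x$, so $h_i(x)=-\D{Q_x}{Q_0}$.
\item If $x_i=0$, then $\phi(x_i)=0$ and $\phi(x_{-i})=x$, so $h_i(x)=0$.
\end{itemize}
Hence $\sum_x\rho_xh_i(x)=g_i(\rho)$ for every balanced $\rho$.

Hoffman's theorem \cite{Hoffman} states that the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the amount by which the point violates them. Apply it to the system $\rho\ge0$, $\zeta_\rho=0$. By \eqref{eq:mean}, there is a balanced $\rho$ with $\|\rho-\bar\rho\|_1\le C\sqrt{n\tau}$, where $C$ depends only on the warden. Choose $i$ with $g_i(\rho)\le0$. The sum in \eqref{eq:linearbound} is then at most $C\|h_i\|_\infty\sqrt{n\tau}$, which proves \eqref{eq:sqrt}.

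\section{Conclusion}\label{sec:end}
When the receiver joins the public discussion, covertly generated keys can pay for the coordination that makes further key generation covert. Under our channel assumptions, and for almost every warden, the optimal key length then has order $\sqrt n$ or $n$. For regular surrounded wardens, the quality of the receiver decides between the two. For separated wardens, a linear program does.

Several questions are not settled here. Firstly, we have not proved the dichotomy for non-separated wardens whose innocent distribution lies on the relative boundary of the convex hull. Secondly, for a general surrounded warden we characterize the threshold only through the existence of a protocol that violates \eqref{eq:gap}, and we have no single-letter formula for it. Thirdly, amplification gives a key length of order $n\sqrt\tau$. We do not know whether the linear phase always implies a positive rate with $\tau_n\to0$. Finally, the exact region $C_{\mathrm{csk}}$ in the square-root phase remains open.

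\appendix
\subsection{Proof of Lemma \ref{lem:compose}}
Consider the joint law of all copies of the unused keys, the transcript so far and Willie's outputs so far. Each round uses fresh randomness and fresh channel noise, so it acts on this law as a Markov kernel. It maps the ideal law to within its defect of the next ideal law. Markov kernels do not increase TV distance, so the first assertion follows by induction.

Clearly $P_{\mathrm e}\le\eta$. Next, write
\begin{align}
S=\log\Big(|\calF|\prod_iM_i\Big)+H(\bZ)-H(K,\bF,\bZ),\qquad L=-H(\bZ)-\bbE\log Q_0^n(\bZ).
\end{align}
Under the ideal law, these equal $0$ and $\D{\bar Q}{Q_0^n}$. The entropies of two laws on a set $\mathcal A$ at TV distance at most $\eta\le1/2$ differ by at most $\eta\log|\mathcal A|+H_b(\eta)$. Also, $|\log Q_0^n|=O(n)$. The second assertion follows.

\subsection{Proofs of Lemmas \ref{lem:bin} and \ref{lem:res}}
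For Lemma \ref{lem:bin}, assign to each value of $T$ an independent uniform pair $(F,K)\in[G]\times[M]$. Given $T'=t'$, the decoder looks for the unique $t$ with the announced $F$ among those with $P(t|t')\ge e^\gamma/G$. There are at most $Ge^{-\gamma}$ such values. The expected error probability is thus at most the first term on the right of \eqref{eq:bin} plus $e^{-\gamma}$.

Now split $P_{TE}$ according to whether $P(t|u)\le e^{-\gamma}/(GM)$, where $u$ denotes the value of $E$. The part where this fails contributes at most its mass to the TV distance, and this mass is the second term on the right of \eqref{eq:bin}. In the other part, the mass assigned to a given value of $(F,K)$ and to $E=u$ has variance at most $P_E(u)^2e^{-\gamma}/(GM)^2$. Summing the standard deviations bounds its expected contribution by $e^{-\gamma/2}$. Some assignment does at least as well as the average.

For $N$ copies, take $\log G=N(H(T|T')+\mu/2)$, $\log(GM)=N(H(T|E)-\mu/2)$ and $\gamma=N\mu/4$, and use Hoeffding's inequality. If the stated key length is not positive, no key or message is produced.

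For Lemma \ref{lem:res}, draw $u_1,\ldots,u_M$ independently from $P_U$. Split $P(z|u)$ according to whether $P(z|u)\le Me^{-\gamma}Q(z)$. The part where this fails contributes at most its probability to the expected TV distance. For the other part, the codebook average at $z$ has variance at most $e^{-\gamma}Q(z)P_Z(z)$. The standard deviations sum to at most $e^{-\gamma/2}$ by the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma \ref{lem:seed}}
The users take turns, with $N$ slots each. For user $i$, choose $x\in\calS_i$ and $y_0$ with $P_x(y_0)\ne P_0(y_0)$. In each slot, independently, the input is $x$ with probability $\alpha$ and $0$ otherwise. Willie's divergence in these slots is at most $N\alpha^2\chi^2(Q_x\|Q_0)$. From each output, Charlie draws a bit $T_t$ with
\begin{align}
\Pr\{T_t=1|Y_t\}=\tfrac12+\tfrac12\big(1\{Y_t=y_0\}-P_0(y_0)\big).
\end{align}
This bit is uniform given $X_t=0$. Given $X_t=x$, it has entropy $\log2-h$ for some $h>0$.

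The variable $\xi_t:=\log(2P(T_t|X_t))$ is bounded and vanishes when $X_t=0$. It has mean $\alpha h$ and variance $O(\alpha)$. Since $\Pr\{X_t=x|Z_t\}=O(\alpha)$, conditional independence gives $P(T_t|Z_t)=\frac12+O(\alpha)$. Hence $\xi_t':=\log(2P(T_t|Z_t))$ is $O(\alpha)$, and its mean is $\bbE\,\D{P_{T_t|Z_t}}{\PU}=O(\alpha^2)$.

Apply \eqref{eq:bin} to Charlie's bits, the inputs and Willie's outputs, with
\begin{align}
\log G=N\log2-\tfrac34N\alpha h,\qquad\log M=\tfrac14N\alpha h,\qquad\gamma=\tfrac18N\alpha h.
\end{align}
The two events in \eqref{eq:bin} become $\sum_t\xi_t<\frac78N\alpha h$ and $\sum_t\xi'_t>\frac38N\alpha h$. For small $\alpha$, both have probability $e^{-\Omega(N\alpha)}$ by Bernstein's inequality.

\subsection{Proof of Lemma \ref{lem:shuffle}}
Choose an orthonormal basis of $L^2(Q_0)$ that contains the constant function $1$. A \emph{monomial} is a product of basis functions, one for each entry of an array. Its \emph{degree} is the number of nonconstant factors. The monomials form an orthonormal basis under the product of the laws $Q_0$.

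Expand the density of $P$ with respect to $Q_0^{\ell(r+1)}$ in monomials. Let $a_d$ be the sum of the absolute values of the coefficients of degree $d$. Then $a_0=1$, and $a_1=0$ because every marginal is $Q_0$. The polynomial $\varphi(y):=\sum_da_dy^d$ therefore satisfies $\varphi(y)\le e^{Ay^2}$ for all $y\ge0$ and some $A>0$.

Before the permutations, the density of the padded array is a product of $N$ such expansions in disjoint sets of variables. It has no terms of degree one. For $d\ge2$, the absolute values of its coefficients of degree $d$ sum to the coefficient of $y^d$ in $\varphi(y)^N$, which is at most
\begin{align}
\inf_{y>0}y^{-d}e^{ANy^2}=(2eAN/d)^{d/2}.\label{eq:coef}
\end{align}

The random permutations replace each monomial by the uniform average of its orbit. If the monomial has $k_s$ nonconstant factors in row $s$, with $\sum_sk_s=d$, the orbit contains at least $\prod_s\binom{N'}{k_s}\ge(N'/d)^d$ distinct monomials. By orthonormality, the average has norm at most $(d/N')^{d/2}$. By \eqref{eq:coef} and the triangle inequality, the degree-$d$ part of the density of $\bar Q$ has norm at most $(2eAN/N')^{d/2}$. Parts of different degrees are orthogonal, so for $N'\ge4eAN$,
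\begin{align}
\chi^2(\bar Q\|Q_0^{\ell N'})\le\sum_{d\ge2}\Big(\frac{2eAN}{N'}\Big)^d\le2\Big(\frac{2eAN}{N'}\Big)^2.
\end{align}

\subsection{Proofs of Lemmas \ref{lem:db} and \ref{lem:cond}}
At any point of the protocol, let $W$ consist of the public messages and the outputs $J_t$ produced so far. Let $T_j:=A_{\calG_j}$ for $j\ge1$. Let $T_0$ consist of $A_{\calG_0}$, $A_0$ and Charlie's outputs so far. With $T:=(T_0,\ldots,T_r)$, consider
\begin{align}
\Phi:=\sum_{j=0}^rH(T_j|W)-H(T|W).
\end{align}
Initially $\Phi=0$. At the end, $\Phi\ge I(T_1;T_0|W)\ge I(K_i;\hat K_i|\bF,\bJ)$.

Appending a variable $E$ to $W$ changes $\Phi$ by $I(T;E|W)-\sum_jI(T_j;E|W)$. A public message $E$ is a function of $(T_j,W)$ for some $j$. Then $I(T_j;E|W)=H(E|W)=I(T;E|W)$, so $\Phi$ does not increase.

At channel use $t$, first append $J_t$ to $W=W_t$. We have $I(T;J_t|W_t)=I(X_t;J_t|W_t)$. Also, $I(T_j;J_t|W_t)\ge I(X_{\calG_j,t};J_t|W_t)$, because $X_{\calG_j,t}$ is a function of $(T_j,W_t)$. This accounts for the mutual information terms in \eqref{eq:db}. Next, append $Y_t$ to $T_0$. This increases $\Phi$ by
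\begin{align}
I(T;Y_t|T_0,W_t,J_t)\le\bbE\,\D{P_{X_t}}{P_{\phi(X_{\calG_0,t})}},
\end{align}
where $T$ and $T_0$ are taken before the update. The inequality holds because $Y_t$ has law $P_{X_t}$ given $(T,W_t,J_t)$, and the reference law is determined by $(T_0,W_t)$. Summing the changes proves Lemma \ref{lem:db}.

For Lemma \ref{lem:cond}, \eqref{eq:secrecy} and \eqref{eq:covert} imply $\D{P_{\bF\bZ}}{\PU_\bF\times Q_0^n}\le\delta+\tau$. Given the inputs, $\bF$ and $\bZ$, the auxiliary outputs have law $\prod_t\Psi_{X_t}$. By convexity,
\begin{align}
\D{P_{\bF\bZ\bJ}}{\PU_\bF\times Q_0^n\times\Psi_0^n}\le\delta+\tau+\sum_t\bbE\,\D{\Psi_{X_t}}{\Psi_0}\le\delta+\tau+d_\Psi w.
\end{align}
Expand the left side by the chain rule in the order in which the variables are produced, and keep only the terms for $Z_1,\ldots,Z_n$. By convexity, reducing the conditioning in the $t$th term to $W_t$ does not increase it. For $\bJ=\bZ$, apply the same expansion to $\D{P_{\bF\bZ}}{\PU_\bF\times Q_0^n}$.

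\subsection{Proof of Lemma \ref{lem:aux}}
Let $\alpha:=p(\calX^*)$, and let $\alpha'\le\alpha$ be the probability of a joint pulse. We use one auxiliary receiver for small $\alpha$ and another for the remaining distributions.

\emph{Small $\alpha$.} Fix $\sigma\in(0,1)$. Let $\Psi'$ have binary output, with $J=1$ surely on a joint pulse and with probability $\sigma$ on any other input. Then $I(X;J)\le\bbE\,\D{\Psi'_X}{\Psi'_0}=\alpha'\log(1/\sigma)$. We use the variational inequality $\D{P}{Q}\ge\bbE_P[h]-\bbE_Q[e^h-1]$ with $h=\frac34\log(1/\sigma)\,1\{X_i\ne0,J=1\}$. If $\alpha\le\sigma$, then $\Pr\{J=1\}\le2\sigma$, and we obtain
\begin{align}
I(X_i;J)\ge\tfrac34p(\calJ_i)\log\frac1\sigma-2\sigma^{1/4}\alpha.
\end{align}
Every joint pulse has at least two participants, so $\sum_ip(\calJ_i)\ge2\alpha'$. Hence
\begin{align}
\Delta_{\Psi'}(p)\ge\tfrac12\alpha'\log\frac1\sigma-2m\sigma^{1/4}\alpha.
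\end{align}
Moreover, $\bbE_p[\lambda(X)]\ge\alpha-(1+\|\lambda\|_\infty)\alpha'$. Choose $\sigma$ so that $\frac12\log(1/\sigma)\ge1+\|\lambda\|_\infty$ and $2m\sigma^{1/4}\le\frac12$. Then
\begin{align}
\bbE_p[\lambda(X)]+\Delta_{\Psi'}(p)\ge\alpha/2\quad\text{whenever }\alpha\le\sigma.\label{eq:sparse}
\end{align}

\emph{Other distributions.} Let $\Psi''$ act on the coordinates independently. It keeps each symbol with probability $1/2$ and otherwise replaces it by a uniform symbol. Writing $J=(J^{(1)},\ldots,J^{(m)})$ for its output, we have
\begin{align}
\Delta_{\Psi''}(p)\ge\sum_iI(X_i;J^{(i)})-I(X;J)=\sum_iH(J^{(i)})-H(J)\ge0.
\end{align}
Each coordinate channel has an invertible matrix, so $J$ has a product law only if $X$ does. By (R1), the continuous function $\Delta_{\Psi''}(p)+\D{Q_p}{Q_0}$ is therefore positive on the compact set $\{p:\alpha\ge\sigma\}$. The left side of \eqref{eq:sparse} is bounded over all $p$. Thus there is $\beta_2\ge1$ such that, for every $p$,
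\begin{align}
\bbE_p[\lambda(X)]+\Delta_{\Psi'}(p)+\beta_2\Delta_{\Psi''}(p)+\beta_2\D{Q_p}{Q_0}\ge\alpha/2.\label{eq:allp}
\end{align}

\emph{Combining the two.} For $\theta\in(0,\frac12]$, let $\Psi$ apply $\Psi'$ with probability $\theta/\beta_2$, apply $\Psi''$ with probability $\theta$, and output an erasure otherwise. Its output also shows which case occurred. Then
\begin{align}
\Delta_\Psi=\frac\theta{\beta_2}\big(\Delta_{\Psi'}+\beta_2\Delta_{\Psi''}\big),\qquad d_\Psi\le\theta(d_{\Psi'}+d_{\Psi''}).
\end{align}
Both $d_{\Psi'}$ and $d_{\Psi''}$ are finite, so we can choose $\theta$ with $\beta_2d_\Psi\le1/8$. With $\beta_1:=\beta_2/\theta$, inequality \eqref{eq:allp} becomes \eqref{eq:aux}.

\end{document}
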